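\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}

\title{Derivative-Free Constrained Stochastic Optimization\\ without Loss of Statistical Efficiency}
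\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online derivative-free methods for constrained stochastic optimization have a limiting covariance that exceeds the optimal one by a factor of the order of the dimension $d$. We determine exactly how many function evaluations are needed to remove this loss. If the method sees the data that it passes to the black box, then $o(t)$ evaluations suffice for $t$ samples, with at most two on any sample. No smoothness in the data is required. If the sample gradient has $q>2$ moments and happens to be $\gamma$-H\"older in $s$-dimensional data, the same method uses $t^{\kappa}$ evaluations up to logarithms, where $\kappa=\max\{s/(s+2\gamma),\,q/(2q-2)\}$. No method that stays valid without smoothness has a smaller exponent, even with a gradient oracle. One evaluation per sample suffices when the loss is $\gamma$-H\"older in the data with $\gamma>s/4$, and does not suffice when $\gamma<s/4$. For hidden or partly hidden data, we show that efficiency is attainable with $k$ evaluations per sample on average if and only if $k$ is at least the cost of reconstructing a single sample gradient. This cost is at most the Hausdorff dimension of the gradient noise plus two. The upper bounds are attained by a one-pass sequential quadratic programming method. Its confidence intervals have the same asymptotic length as those of the offline, derivative-based estimator.
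\end{abstract}

\section{Introduction}

This paper concerns inference for a local primal--dual solution $\theta^\star=(x^\star,\lambda^\star)$ of
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ f(x)=\E_{\cP}[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=0,
\end{equation}
when the loss $F$ and the deterministic constraints $c:\R^d\to\R^m$ can be evaluated but not differentiated. In hyperparameter tuning, for example, $\xi$ is a batch of data and one evaluation of $F$ is a training run. In design under uncertainty, $\xi$ is a random coefficient of a PDE and one evaluation is a numerical solve.

The statistical benchmark for \eqref{eq:prob} is the sample average approximation (SAA) built from $t$ i.i.d.\ samples. Let $\cL(\theta)=f(x)+\lambda^\top c(x)$, $W^\star=\nabla^2\cL(\theta^\star)$, $g^\star(\xi)=\nabla F(x^\star;\xi)$ and $S^\star=\Cov(g^\star)$. Under the usual conditions \cite{SDR}, the SAA estimator satisfies
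\begin{equation}\label{eq:eff}
\sqrt t\,(\hat\theta_t-\theta^\star)=\frac1{\sqrt t}\sum_{i=1}^t\psi(\xi_i)+o_p(1),
\qquad
\psi(\xi)=-(W^\star)^{-1}\binom{g^\star(\xi)-\nabla f(x^\star)}{0}.
\end{equation}
Its limiting covariance $\Sigma^\star=(W^\star)^{-1}\diag(S^\star,0)(W^\star)^{-1}$ is locally asymptotically minimax \cite{DR,DDJ}. We call any estimator that satisfies \eqref{eq:eff} \emph{efficient}. This is the standard notion: \eqref{eq:eff} characterizes the regular estimators with limit $\mathcal N(0,\Sigma^\star)$ \cite[Lemma 25.23]{vdV}. With gradients, the covariance $\Sigma^\star$ is attained online by stochastic sequential quadratic programming (SQP) \cite{NM}.

The known results without gradients are weaker. Chen, Lai, Li and Zhang \cite{CLLZ} show that averaged two-point Kiefer--Wolfowitz methods are inefficient for every distribution of search directions. They recover efficiency with $d+1$ evaluations per sample. Na \cite{Na} introduces derivative-free SQP and shows that its covariance gap grows linearly in $d$. Ye and Na \cite{YN}, whose paper is our starting point, show that sketching the Newton system adds nothing to this gap, and they construct online confidence intervals. In their limit, $S^\star$ is replaced by $\E[\Delta^{-1}\Delta^\top S^\star\Delta\Delta^{-\top}]$, where $\Delta$ is the random direction and $\Delta^{-1}$ is its entrywise reciprocal. For Rademacher directions and isotropic noise this matrix is $d\,S^\star$, so every interval is widened by the factor $\sqrt d$. All three papers regard the gap as the price of making a dimension-independent number of evaluations per sample, in line with the worst-case bounds of \cite{DJWW}.

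In this paper we determine when that price must be paid. The gap arises because the random direction multiplies the whole sample gradient. If the sample gradient is first predicted, the direction multiplies only the prediction error. We define a number $k^\star\in[0,d+1]$, the least expected number of evaluations from which one gradient $g^\star(\xi)$ can be predicted to arbitrary accuracy, and we prove that
\[
\text{efficiency is attainable with }(k+o(1))\,t\text{ evaluations}
\quad\Longleftrightarrow\quad k\ge k^\star .
\]
Whenever the method can see $\xi$, we have $k^\star=0$. This is the case in the two examples above and in the experiments of \cite{YN}. The loss of efficiency then disappears, and the black box is called on only a vanishing fraction of the samples.

\vskip4pt
\noindent\textbf{Technical Contributions.}
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item \textbf{The exact cost of efficiency.} Given a budget $k$, one online method is efficient on every problem with $k^\star\le k$. No procedure is efficient with a budget below $k^\star$, even if it is offline and tailored to the problem (Theorem \ref{thm:main}). For hidden samples, $k^\star$ is bounded in terms of the dimension of the gradient noise, whatever the value of $d$ (Proposition \ref{prop:k}).
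\item \textbf{Sharp exponents for observed samples.} The method adapts to unknown smoothness and intrinsic dimension, and we prove matching lower bounds on its number of evaluations (Theorems \ref{thm:upper} and \ref{thm:lower}). The exponent has two terms. One is the cost of learning the gradient, and the other is the cost of checking what was learned. We also find the smoothness above which no sample has to be evaluated twice (Theorem \ref{thm:one}).
\item \textbf{Inference at the SAA length.} We prove a functional central limit theorem with covariance $\Sigma^\star$ and estimate $\Sigma^\star$ consistently without further evaluations (Theorem \ref{thm:inf}).
\end{enumerate}

Several ingredients come from elsewhere. Correcting a prediction on a random subsample is augmented inverse probability weighting \cite{RRZ}, as used in active inference \cite{ZC} and in subsampling MCMC \cite{QKVT}. Control variates for the direction noise of zeroth-order methods appear in \cite{RQM}; for our purpose the control variate must depend on the sample. Jadbabaie, Makur and Shah \cite{JMS} interpolate a gradient oracle across the data, under an assumed H\"older condition. For optimization error $1/t$ their bound is of order $t^{s/(2\gamma)}$ up to logarithms, which is sublinear only if $\gamma>s/2$. The exponent $s/(s+2\gamma)$ and the random-sign argument for its optimality go back to Bakhvalov's work on randomized quadrature \cite{Bak}. Our converse for $k<k^\star$ adapts the direct-sum argument of query complexity \cite{JKS}.

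\vskip4pt
\noindent\textbf{Organization and notation.}
Section \ref{sec:alg} describes the method. Section \ref{sec:main} establishes the threshold $k^\star$, Section \ref{sec:exp} treats observed samples in detail, and Section \ref{sec:inf} covers inference. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudoinverse, and $e_a$ for the $a$th basis vector. The vector $[v]_\tau$ is $v$ with each entry clipped to $[-\tau,\tau]$. The forward difference $D_bF(x;\xi)\in\R^d$ has entries $(F(x+be_a;\xi)-F(x;\xi))/b$, and $D_bc(x)\in\R^{m\times d}$ is defined likewise. The space $C^\gamma$ consists of functions whose derivatives up to order $p=\lceil\gamma\rceil-1$ are bounded and whose $p$th derivatives are $(\gamma-p)$-H\"older. The constant $C$ may depend on the problem and may change from line to line.

\section{Predict-and-Audit SQP}\label{sec:alg}

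\subsection{The oracle and gradient probes}

The samples lie in a standard Borel space, and $F$ is Borel and continuous in $x$. When $\xi_i$ is drawn, the method sees a \emph{tag} $Z_i=z(\xi_i)\in\R^r$, where $z$ is a fixed Borel map. The samples are \emph{observed} if $z$ is injective and \emph{hidden} if $z$ is constant. Every standard Borel space has a Borel injection into $\R$, so observed samples may be infinite-dimensional.

A \emph{procedure} is, for each $t$, a randomized Borel rule that sees $Z_1,\dots,Z_t$, requests values $F(x;\xi_i)$ at adaptively chosen pairs $(x,i)$, and returns $\hat\theta_t$. We write $N_t$ for its number of requests. Our lower bounds hold for all procedures, with $c$ known. Our method treats the samples in order and never requests a value at an earlier one.

A \emph{probe} of depth $L\ge0$ is a rule that predicts the gradient of a single sample. It starts from $H_0=(Z,\omega)$, where $\omega$ is uniform on $[0,1]$ and independent of $\xi$. For $\ell=1,\dots,L$ it sets
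\[
H_\ell=(H_{\ell-1},y_\ell),\qquad
y_\ell=\begin{cases}F(\mathsf x_\ell(H_{\ell-1});\xi)&\text{if }\mathsf s_\ell(H_{\ell-1})>0,\\ 0&\text{otherwise,}\end{cases}
\]
and it outputs $\phi=\mathsf o(H_L)\in\R^d$. The maps $\mathsf s_\ell,\mathsf x_\ell,\mathsf o$ are Borel. We use $\phi$ for both the probe and its output. Let $\cost(\phi)$ be its expected number of evaluations and let $\err(\phi)=\E\|\phi-g^\star(\xi)\|^2$. We define
\begin{equation}\label{eq:kstar}
k^\star=\lim_{\eps\downarrow0}\ \inf\{\cost(\phi):\ \err(\phi)\le\eps\}.
\end{equation}
This quantity concerns one sample of a known problem. It involves neither optimization nor estimation.

\vskip4pt
\noindent$\bullet$ \textbf{Learners.}
A \emph{learner} measurably maps training data to a probe. The training data consist, for each coordinate $a$, of $M$ tags labeled with the $a$th entry of $D_bF(x;\xi)$. Given a budget $k\ge0$, we fix a list of learners. The first returns the zero probe of depth $0$. The $\ell$th returns probes of depth at most $\ell$, and of depth $0$ if $k=0$. The list may contain any regression methods the user likes, but it must contain the next two families.

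\vskip4pt
\noindent$\bullet$ \textbf{A countable dictionary.}
Let $\cD$ be the set of probes whose maps are polynomials with rational coefficients, with the output clipped at some integer level. Each member of $\cD$ (of depth $0$, if $k=0$) is the constant output of some learner.

\vskip4pt
\noindent$\bullet$ \textbf{Local interpolation of each degree $p\ge0$.}
Let $P=\binom{r+p}{p}$. Given labeled tags $(Z_i,y_i)_{i\le M}$ and a new tag $z$, call weights $w\in\R^M$ \emph{admissible} if $\sum_i|w_i|\le P$ and $\sum_iw_iu(Z_i)=u(z)$ for all polynomials $u$ of degree at most $p$. Let $\varrho(z)$ be the least radius such that some admissible weights are supported on tags within that distance of $z$. The learner predicts $\sum_iw_iy_i$, using such weights of least Euclidean norm. If there are no admissible weights, it predicts $0$ and we set $\varrho(z)=\infty$. Each coordinate is treated separately.

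\subsection{Algorithm design}

The inputs are the budget $k$, a moment exponent $q>2$, an initial point $\theta_0^+$, and warm starts $\theta_j^0$, which may all equal $\theta_0^+$. The method runs in epochs $j=1,2,\dots$ with
\[
n_j=\lceil e^{\sqrt j}\rceil,\qquad b_j=1/n_j,\qquad \tau_j=j^2n_j^{1/(2q-2)}.
\]
Every sample mentioned below is a fresh one from the stream.

\vskip4pt
\noindent$\bullet$ \textbf{Step 1: localize.}
Let $\check\Psi(\theta)$ be the following crude estimate of $\nabla\cL(\theta)$. We replace $\nabla c$ by $D_{b_j}c$. We replace each entry of $\nabla f$ by an average of $\lceil\sqrt{n_j}\rceil$ difference quotients of spacing $n_j^{-1/8}$, each on its own sample. Let $\check W(\theta)$ be the forward-difference Jacobian of $\check\Psi$ with spacing $n_j^{-1/16}$.

Starting from $\theta^0_j$, take $j$ steps $\theta\leftarrow\theta-\check W(\theta)^\dagger\check\Psi(\theta)$ and call the result $\tilde\theta_j$. Set $W_j=\check W(\tilde\theta_j)$. The \emph{anchor} $\vartheta_j=(x_j,\lambda_j)$ is the projection of $\theta^+_{j-1}$ onto the closed ball of radius $1/j$ around $\tilde\theta_j$. The prediction target of the epoch is
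\[
g_j(\xi)=[D_{b_j}F(x_j;\xi)]_{\tau_j}.
\]
Each of its entries $g_{j,a}(\xi)$ costs two evaluations.

\vskip4pt
\noindent$\bullet$ \textbf{Step 2: learn and certify.}
Start with $M=\lceil\sqrt{n_j}\rceil$. Collect training data of size $M$ per coordinate at $(x_j,b_j)$, run the first $j$ learners, and clip the outputs of their probes at $\tau_j$. Test each probe $\phi$ on $M$ samples of its own. Let $\hat k$ be its average number of evaluations. Let $\hat v$ be the average of $d\,(\phi_a-g_{j,a}(\xi))^2$, where the coordinate $a$ is drawn uniformly for each sample. Put
\[
U=2\hat v+32\,d\,j\,\tau_j^2/M .
\]
Among the probes with $\hat k\le k$, select one with the least $U$. Stop if $n_jU\le M$ or $M\ge n_j/j^4$. Otherwise double $M$ and repeat. Call the final values $\phi_j,U_j,M_j$, and set
\[
\pi_j=\min\{1,\ \sqrt{U_j},\ jU_j\}.
\]

\noindent$\bullet$ \textbf{Step 3: predict and audit.}
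For each of the next $n_j$ samples $\xi_i$, let $\phi^{(i)}$ be the output of $\phi_j$. Independently draw $I_i\sim\mathrm{Bernoulli}(\pi_j)$ and a uniform coordinate $a$. Set
\begin{equation}\label{eq:update}
\hat g_i=\phi^{(i)}+\frac{d\,I_i}{\pi_j}\big(g_{j,a}(\xi_i)-\phi^{(i)}_a\big)e_a,
\qquad
\theta_i=\vartheta_j-W_j^\dagger\binom{\hat g_i+D_{b_j}c(x_j)^\top\lambda_j}{c(x_j)} .
\end{equation}
The entry $g_{j,a}(\xi_i)$ is computed only when $I_i=1$, and we call this an \emph{audit}. The second formula is the SQP step from the anchor. Let $\theta_j^+$ be the average of these $n_j$ points.

\vskip4pt
Samples used in Step 3 are \emph{main} samples. All other samples of epoch $j$ are \emph{preparatory}, and for them we set $\theta_i=\theta^+_{j-1}$. The estimator after $t$ samples is $\bar\theta_t=t^{-1}\sum_{i\le t}\theta_i$.

\begin{remark}\label{rem:cost}
If sample $t$ falls in epoch $J$, then $\sum_{j<J}n_j\le t$. Since $n_{j+1}/n_j\to1$, it follows that
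\begin{equation}\label{eq:clock}
J=O(\log^2t),\qquad n_J=o(t),\qquad \textstyle\sum_{j\le J}n_j\le(1+o(1))\,t .
\end{equation}
The method therefore needs only $O(\log^4t)$ matrix factorizations and constraint evaluations. Forming $\bar\theta_t$ requires only the running sum of the $\hat g_i$ within the current epoch. The arithmetic spent on learning and prediction depends on the learners and is not counted in $N_t$.
\end{remark}

\section{The Evaluation Cost of Efficiency}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{as:reg}
We have $\nabla\cL(\theta^\star)=0$, and $W^\star$ is nonsingular. On an open ball $\cX$ centered at $x^\star$, the functions $f$ and $c$ have Lipschitz Hessians, each $F(\cdot;\xi)$ is continuously differentiable, and $\sup_{x\in\cX}\E\|\nabla F(x;\xi)\|^q<\infty$.
\end{assumption}

Nonsingularity follows from linear independence of the constraint gradients and second-order sufficiency. These local conditions are weaker than those behind the central limit theorem of \cite{YN}, since no sample Hessians are needed. They ask for no regularity in $\xi$ beyond measurability.

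Let $\cX$ have radius $3\rho_0$. Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla^2\cL$ on the ball of radius $2\rho_0$ around $\theta^\star$, and let $\Upsilon=\|(W^\star)^{-1}\|$. We put $\rho^\star=\min\{\rho_0,1/(4\Lambda\Upsilon)\}$.

\begin{assumption}\label{as:warm}
The warm start $\theta_j^0$ is determined by the past and uses $O(\sqrt{n_j})$ samples and evaluations in epoch $j$. Almost surely, $\|\theta^0_j-\theta^\star\|\le\rho^\star$ for all large $j$.
\end{assumption}

A fixed point within distance $\rho^\star$ of $\theta^\star$ qualifies and costs nothing. Alternatively, one can run any almost surely convergent method on the side, since no rate is required. The method of \cite{YN}, under the convergence assumption made in their local analysis, is an example.

\subsection{Guarantees for the iterates and the gradient estimates}

Let $\E_j$ denote expectation given everything that precedes Step 3 of epoch $j$. The first lemma reduces efficiency to two properties of the gradient estimates. It does not depend on how they are constructed.

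\begin{lemma}\label{lem:reduce}
Under Assumptions \ref{as:reg} and \ref{as:warm}, $W_j\to W^\star$ and $\vartheta_j\to\theta^\star$ almost surely. Suppose also that epoch $j$ has $O(n_j/j^3)$ preparatory samples, that its pairs $(\xi_i,\hat g_i)$ are i.i.d.\ under $\E_j$, and that almost surely
\begin{equation}\label{eq:cond}
\|\E_j\hat g_i-\nabla f(x_j)\|=O(j^{-2}n_j^{-1/2}),\qquad
\E_j\|\hat g_i-g^\star(\xi_i)\|^2\to0 .
\end{equation}
Then
\begin{equation}\label{eq:unif}
\max_{n\le t}\Big\|\sum_{i\le n}\big(\theta_i-\theta^\star-\psi(\xi_i)\big)\Big\|=o_p(\sqrt t).
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{pf:reduce}.\end{proof}

The next lemma shows that $U_j$ is a valid upper bound on the prediction error and that it tends to zero.

\begin{lemma}\label{lem:cert}
Under Assumptions \ref{as:reg} and \ref{as:warm}, let $k\ge k^\star$. Almost surely, $U_j\to0$, condition \eqref{eq:cond} holds, and for all large $j$,
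\[
\E_j\|\phi_j-g_j(\xi)\|^2\le U_j,\qquad \cost(\phi_j)\le k+1/j .
\]
\end{lemma}
\begin{proof}See Appendix \ref{pf:cert}.\end{proof}

The mean squared error of $\hat g_i$ around $g_j(\xi_i)$ is at most $dU_j/\pi_j$. The factor $d$ is still present, but the choice of $\pi_j$ makes both $U_j/\pi_j$ and $\pi_j$ vanish, however slowly $U_j$ decreases.

\subsection{The exact threshold}

\begin{theorem}[Cost of efficiency]\label{thm:main}
Let Assumption \ref{as:reg} hold and let $k\ge0$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $k\ge k^\star$ and Assumption \ref{as:warm} holds, the method with budget $k$ satisfies \eqref{eq:unif}. In particular, $\bar\theta_t$ is efficient. Moreover, $\limsup_tN_t/t\le k$ almost surely.
\item If $k<k^\star$, no procedure with $N_t\le(k+o_p(1))\,t$ is efficient.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:main}.\end{proof}

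Thus knowing the problem, storing the samples, and interleaving requests across samples do not reduce the cost. It remains to evaluate $k^\star$.

\begin{proposition}\label{prop:k}
Let Assumption \ref{as:reg} hold.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item We have $k^\star=0$ if and only if $g^\star(\xi)$ is almost surely a Borel function of $Z$. This always holds for observed samples.
\item We always have $k^\star\le d+1$. If, for an integer $\ell\ge1$, the law of $g^\star$ is carried by a Borel set of zero $\ell$-dimensional Hausdorff measure, then $k^\star\le\ell+1$. In particular, $k^\star\le s+2$ if $\xi\in\R^s$ and $g^\star$ is locally Lipschitz.
\item If $F(x;\xi)=f(x)+\xi^\top x$ and $\xi\sim\mathcal N(0,S^\star)$ is hidden, then $k^\star=\rank S^\star$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{pf:k}.\end{proof}

Part (c) shows that about $d$ evaluations per sample are indeed needed for hidden Gaussian noise of full rank. It also shows that the bound $s+2$ cannot be lowered below $s$. Part (b) applies to the standard oracle, in which $\xi$ is never seen. For instance, a simulator whose gradient depends smoothly on three hidden random inputs can be optimized efficiently with an average of five evaluations per sample, in any dimension $d$. Part (a) gives our main consequence.

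\begin{corollary}[No loss for observed samples]\label{cor:obs}
Let Assumptions \ref{as:reg} and \ref{as:warm} hold and let the samples be observed. The method with $k=0$ satisfies
\[
\sqrt t\,(\bar\theta_t-\theta^\star)\overset d\longrightarrow\mathcal N(0,\Sigma^\star)
\qquad\text{and}\qquad N_t/t\to0\ \text{ almost surely.}
\]
Outside the warm start, no sample is evaluated more than twice.
\end{corollary}

Like the limit theorems of \cite{CLLZ,Na,YN}, the corollary concerns each fixed problem as $t\to\infty$. It is not uniform over all measurable dependence on $\xi$. It is therefore consistent with the lower bounds of \cite{DJWW}, which hide $\xi$ and choose the worst problem for each $t$.

\section{Sharp Exponents for Observed Samples}\label{sec:exp}

We now take $k=0$ and ask how small $N_t$ can be.

\subsection{The total number of evaluations}

\begin{assumption}\label{as:dim}
The sample space is a compact cube $Q\subset\R^r$, and $Z=\xi$. For some $s>0$, the law $\cP$ is carried by a set that can be covered by at most $C\delta^{-s}$ sets of diameter at most $\delta$, for every $\delta\in(0,\diam Q]$.
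\end{assumption}

The covering condition always holds with $s=r$. No density is required.

\begin{theorem}[Adaptive upper bound]\label{thm:upper}
Consider the setting of Corollary \ref{cor:obs}.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item Suppose that one of the learners, trained at $(x,b)$ with size $M$, returns a probe $\phi$ with
\begin{equation}\label{eq:curve}
\E\min\{\|\phi-D_bF(x;\xi)\|^2,\tau^2\}\le C(M^{-\alpha}+\tau^2/M)
\end{equation}
for some $\alpha>0$, all $(x,b)$ near $(x^\star,0)$ and all $M,\tau\ge1$. The expectation includes the training data. Then almost surely
\[
N_t=O(t^\kappa\log^{16}t),\qquad \kappa=\max\Big\{\frac1{1+\alpha},\ \frac q{2q-2}\Big\}.
\]
\item If Assumption \ref{as:dim} holds and $\sup_{x\in\cX}\|\nabla F(x;\cdot)\|_{C^\gamma(Q)}<\infty$, the same bound holds with
\[
\kappa=\max\Big\{\frac s{s+2\gamma},\ \frac q{2q-2}\Big\}.
\]
\end{enumerate}
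\end{theorem}
\begin{proof}See Appendix \ref{pf:upper}.\end{proof}

The method is not told $\alpha$, $\gamma$ or $s$, and it remains efficient when these conditions fail. To show that both terms in the exponent are needed, let $m<d$, let $s$ be a positive integer, and consider the problems
\begin{equation}\label{eq:hard}
F(x;\xi)=\tfrac12\|x\|^2-u(\xi)\,x_1,\qquad c(x)=(x_{d-m+1},\dots,x_d),\qquad Z=\xi\sim\mathrm{Unif}[0,1]^s .
\end{equation}
Their solution is $x^\star=(\int u)\,e_1$, $\lambda^\star=0$. One evaluation with $x_1\ne0$ reveals the entire function $F(\cdot;\xi)$, so the next theorem also holds for gradient oracles. We call a procedure \emph{root-$t$ consistent} on a problem if $\hat\theta_t-\theta^\star=O_p(t^{-1/2})$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\rho>0$ and $q\ge2$. Consider the problems \eqref{eq:hard} with $\|u\|_{L^q}\le\rho$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
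\item If $\kappa'<s/(s+2\gamma)$, no procedure is root-$t$ consistent with $N_t=O_p(t^{\kappa'})$ for every such $u\in C^\gamma$.
\item No procedure that is root-$t$ consistent for every such $u$ has $N_t=o_p(t^{q/(2q-2)})$ for every such $u\in C^\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:lower}.\end{proof}

For small $\rho$, the origin is a valid warm start for all these problems. The exponent in Theorem \ref{thm:upper}(b) is therefore optimal among procedures that remain valid under Assumption \ref{as:reg} alone, and access to derivatives would not improve it. Since $q/(2q-2)>1/2$, such a procedure cannot get by with $O(\sqrt t)$ evaluations on all smooth problems. Part (b) with $q=2$ shows that Corollary \ref{cor:obs} fails for every procedure if only second moments are assumed.

\subsection{One evaluation per sample}

An audit evaluates the same sample twice. If this is not allowed, we are in the original Kiefer--Wolfowitz setting. There, for hidden samples and three bounded derivatives, the optimal rate is only $t^{-1/3}$ \cite{PT}. For observed samples the answer depends on the smoothness of the loss in the data.

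\begin{theorem}[Threshold for single evaluations]\label{thm:one}
Consider procedures that evaluate each sample at most once.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item Let $\gamma>s/4$. There is such a procedure, online and depending only on $\gamma$ and a fixed warm start, that is efficient whenever Assumptions \ref{as:reg}, \ref{as:warm} and \ref{as:dim} hold and $\sup_{x\in\cX}\|F(x;\cdot)\|_{C^\gamma(Q)}<\infty$.
\item Let $\gamma<s/4$, with $s$ an integer and $m<d$. No such procedure is root-$t$ consistent on all problems that satisfy these conditions with the origin as warm start.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:one}.\end{proof}

In particular, the two evaluations in Corollary \ref{cor:obs} cannot be reduced to one.

\section{Online Inference}\label{sec:inf}

Let $\hat S_j$ be the sample covariance of the predictions $\phi^{(i)}$ in Step 3 of epoch $j$. With $j$ the last epoch completed by time $t$, define
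\[
\hat\Sigma_t=W_j^\dagger\diag(\hat S_j,0)(W_j^\dagger)^\top,
\qquad
V_t=\frac1{t^2}\sum_{i\le t}i^2(\bar\theta_i-\bar\theta_t)(\bar\theta_i-\bar\theta_t)^\top .
\]
The matrix $V_t$ is the random-scaling matrix of \cite{LLSS}, which is also used in \cite{YN}. Neither matrix requires extra evaluations.

\begin{theorem}[Functional CLT and inference]\label{thm:inf}
Under the conditions of Theorem \ref{thm:main}(a), $\hat\Sigma_t\to\Sigma^\star$ almost surely, and
\[
\frac1{\sqrt t}\sum_{i\le ut}(\theta_i-\theta^\star)\Longrightarrow(\Sigma^\star)^{1/2}B_{d+m}(u)
\quad\text{in }D([0,1],\R^{d+m}),
\]
where $B_n$ is a standard $n$-dimensional Brownian motion. For every $w$ with $w^\top\Sigma^\star w>0$,
\[
\frac{\sqrt t\,w^\top(\bar\theta_t-\theta^\star)}{(w^\top\hat\Sigma_tw)^{1/2}}\overset d\longrightarrow\mathcal N(0,1),
\qquad
\frac{\sqrt t\,w^\top(\bar\theta_t-\theta^\star)}{(w^\top V_tw)^{1/2}}\overset d\longrightarrow
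\frac{B_1(1)}{\big(\int_0^1(B_1(u)-uB_1(1))^2du\big)^{1/2}} .
\]
\end{theorem}
\begin{proof}See Appendix \ref{pf:inf}.\end{proof}

The first statistic gives intervals of the same asymptotic length as the Wald intervals of SAA. The second is the statistic of \cite{YN}. In the isotropic example of the introduction, it gives intervals whose limiting length is smaller than theirs by the factor $\sqrt d$.

\section{Conclusion}

Efficient inference for \eqref{eq:prob} costs exactly as many evaluations per sample as reconstructing one sample gradient. For hidden samples this cost is bounded in terms of the dimension of the noise. For observed samples it is zero, and under H\"older smoothness the total number of evaluations has the same optimal exponent as with a gradient oracle.

These results are asymptotic for a fixed problem, and they count evaluations and not arithmetic. The dictionary guarantees consistency but may be very slow, so practical performance will depend on the learners supplied. We have not tested the method numerically or optimized its logarithmic factors. Finite-sample bounds with explicit dependence on $d$, and the boundary case $\gamma=s/4$ of Theorem \ref{thm:one}, remain open.

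\appendix

\section{Preliminary Lemmas}

In the appendices, ``eventually'' means almost surely for all large $j$.

\begin{lemma}\label{lem:fd}
Under Assumption \ref{as:reg}, uniformly for $(x,b)$ near $(x^\star,0)$ and $\tau>0$,
\[
\E\|D_bF\|^q\le C,\qquad \|\E D_bF-\nabla f(x)\|\le Cb,\qquad
\E\|D_bF-[D_bF]_\tau\|^p\le C\tau^{p-q}\quad(p=1,2).
\]
These bounds hold whenever $\|x-x^\star\|\le2\rho_0$ and $b<\rho_0$. Moreover, $D_bF(x;\cdot)\to g^\star$ in $L^2$ as $(x,b)\to(x^\star,0)$, and $\E g^\star=\nabla f(x^\star)$. The same holds for central differences, with $Cb^2$ in place of $Cb$.
\end{lemma}
\begin{proof}
The $a$th entry of $D_bF$ is $\int_0^1\partial_aF(x+ube_a;\xi)\,du$. Jensen's inequality gives the first bound, which implies the third. The second is Taylor's theorem for $f$. The convergence holds for each $\xi$, and hence in $L^2$ because $q>2$. Taking means gives $\E g^\star=\nabla f(x^\star)$. For central differences the quadratic Taylor term cancels.
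\end{proof}

\begin{lemma}\label{lem:dict}
Let $k\ge k^\star$ and $\eps>0$. There is $\phi\in\cD$ with $\err(\phi)<\eps$ such that $\cost(\phi)<k$ if $k>0$, and $\phi$ has depth $0$ if $k=0$.
\end{lemma}
\begin{proof}
We first find a Borel probe with these properties. Let $k>0$ and take a small $\delta>0$. By \eqref{eq:kstar}, some probe has error at most $\delta$ and cost at most $k+\delta$. With probability $2\delta/k$, skip it and output $0$. The resulting cost is less than $k$, and the error is at most $\delta+2\delta\,\E\|g^\star\|^2/k$.

Now let $k=k^\star=0$. There are probes whose costs and errors both tend to zero. With probability tending to one they make no evaluation, so $g^\star$ is a limit in probability of functions of $(Z,\omega)$. Hence
\begin{equation}\label{eq:zero}
g^\star=\E[g^\star\mid Z,\omega]=\E[g^\star\mid Z]\quad\text{almost surely},
\end{equation}
and the right-hand side is a probe of depth $0$.

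It remains to approximate a Borel probe of depth $L$ by a member of $\cD$ of the same depth. We may assume that each $\mathsf s_\ell$ takes values $\pm1$ and that the entries of $\mathsf o$ are bounded by an integer $B$. By the theorems of Lusin and Stone--Weierstrass, for any Borel map $u$, random vector $H$ and $\delta>0$, there are a rational polynomial map $\tilde u$ and $\eta>0$ with
\begin{equation}\label{eq:lusin}
\PP\Big(\sup_{\|h-H\|\le\eta}\|\tilde u(h)-u(H)\|\ge\delta\Big)\le\delta .
\end{equation}

Let $H_\ell$ be the history of the original probe. We prove the following claim by downward induction on $\ell$.
\begin{quote}
For every $\delta>0$ there are rational polynomial maps for the stages after $\ell$ and for the output, a number $\eta>0$, and an event of probability at least $1-\delta$ on which the following holds. Started from any history within $\eta$ of $H_\ell$, the new maps evaluate at the same stages as the original probe, and their output is within $\delta$ of its output.
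\end{quote}
For $\ell=L$ this is \eqref{eq:lusin}. Assume the claim for $\ell\ge1$, with tolerance $\delta/2$ and radius $\eta$. Since $F$ is continuous in $x$, there is $\eta'>0$ such that, outside an event of probability $\delta/4$, moving the point $\mathsf x_\ell(H_{\ell-1})$ by at most $\eta'$ changes $F$ by at most $\eta/2$. By \eqref{eq:lusin}, there are rational polynomials $\tilde{\mathsf x}_\ell,\tilde{\mathsf s}_\ell$ and $\eta''\in(0,\eta/2]$ such that, outside an event of probability $\delta/4$,
\[
\|\tilde{\mathsf x}_\ell(h)-\mathsf x_\ell(H_{\ell-1})\|\le\eta',\qquad
|\tilde{\mathsf s}_\ell(h)-\mathsf s_\ell(H_{\ell-1})|<1
\qquad\text{whenever }\|h-H_{\ell-1}\|\le\eta''.
\]
From such an $h$, the new stage $\ell$ makes the same decision as the old one and ends within $\eta$ of $H_\ell$. This proves the claim for $\ell-1$, with radius $\eta''$.

Apply the claim with $\ell=0$ and clip the new output at $B$. The cost changes by at most $L\delta$, and the output changes by at most $\delta+2B\sqrt{d\delta}$ in $L^2$. A small $\delta$ gives the lemma.
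\end{proof}

\begin{lemma}\label{lem:interp}
Under Assumption \ref{as:dim}, let $\hat h$ be the local interpolant of degree $\lceil\gamma\rceil-1$ built from $M$ i.i.d.\ samples labeled by $h$, where $\|h\|_{C^\gamma(Q)}\le B$. Let $\alpha=2\gamma/s$ if $2\gamma<s$, and let $\alpha\in(0,1)$ be arbitrary otherwise. Then $\E(\hat h(\xi)-h(\xi))^2\le CB^2M^{-\alpha}$.
\end{lemma}
\begin{proof}
Admissible weights reproduce the Taylor polynomial of $h$ at $\xi$. The error is therefore at most $CB\varrho(\xi)^\gamma$ if $\varrho(\xi)<\infty$. It is at most $B$ otherwise.

Fix $\delta\le\diam Q$. Split the $M$ training points and the test point into at most $C\delta^{-s}$ groups of diameter at most $\delta$. Represent each point by its vector of $P$ monomials. In each group choose, among these vectors, a basis of their span with the largest volume. By Cramer's rule, every other vector of the group is a combination of the basis with coefficients in $[-1,1]$. (This is a barycentric spanner \cite{AK}.)

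Thus all but at most $P$ points of each group have $\varrho\le\delta$ when the other $M$ points serve as training data. By exchangeability,
\[
\PP(\varrho(\xi)>\delta)\le C\delta^{-s}/M .
\]
Taking $\delta=\diam Q$ gives $\PP(\varrho(\xi)=\infty)\le C/M$. Finally,
\[
\E[\varrho(\xi)^{2\gamma};\,\varrho(\xi)<\infty]
\le\int_0^{\diam Q}2\gamma\,\delta^{2\gamma-1}\min\{1,C\delta^{-s}/M\}\,d\delta\le CM^{-\alpha}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:reduce}}\label{pf:reduce}

\emph{Localization.} Put $\epsilon_j=n_j^{-1/20}$ and let $j$ be large. At a point within $\rho^\star$ of $\theta^\star$, Lemma \ref{lem:fd} shows that $\check\Psi$ has conditional root mean squared error $O(n_j^{-1/8})$. The same holds at the shifted points that define $\check W$. Hence $\check W$ estimates $\nabla^2\cL$ with root mean squared error $O(n_j^{-1/16})$. Each error exceeds $\epsilon_j$ with conditional probability $O(n_j^{-1/40})$. Since $\sum_jjn_j^{-1/40}<\infty$, eventually every such call in epoch $j$ has error at most $\epsilon_j$.

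Consider a step from a point at distance $\delta\le\rho^\star$ from $\theta^\star$. Eventually $\|\check W-W^\star\|\le\Lambda\delta+\epsilon_j\le1/(2\Upsilon)$, so $\|\check W^{-1}\|\le2\Upsilon$. The distance after the step is at most
\[
2\Upsilon(\Lambda\delta^2/2+\epsilon_j\delta+\epsilon_j)\le\delta/2+2\Upsilon\epsilon_j\le\rho^\star .
\]
By Assumption \ref{as:warm}, eventually $\|\tilde\theta_j-\theta^\star\|\le2^{-j}\rho^\star+4\Upsilon\epsilon_j=O(\epsilon_j)$, and so $\|W_j-W^\star\|=O(\epsilon_j)$.

Write $\delta_j=\|\vartheta_j-\theta^\star\|$ and $\delta_j^+=\|\theta_j^+-\theta^\star\|$. The ball used to define the anchor eventually contains $\theta^\star$. Therefore, eventually,
\begin{equation}\label{eq:anchor}
\delta_j\le\min\{2/j,\ \delta^+_{j-1}\}.
\end{equation}
This proves the first assertion.

\emph{Rate of the anchors.} For a main sample put $\zeta_i=\hat g_i-\E_j\hat g_i$. In the finitely many epochs where $\E_j\|\hat g_i\|^2=\infty$, if any, put $\zeta_i=0$. By \eqref{eq:update}, \eqref{eq:cond} and Taylor's theorem, eventually
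\begin{equation}\label{eq:dec}
\theta_i-\theta^\star=-W_j^{-1}\binom{\zeta_i}0+R_j,\qquad
\|R_j\|=O\big(\epsilon_j\delta_j+\delta_j^2+j^{-2}n_j^{-1/2}\big).
\end{equation}
By \eqref{eq:cond}, $\E_j\|\zeta_i\|^2\to\Tr S^\star$. Chebyshev's inequality and the conditional Borel--Cantelli lemma show that the average of the $\zeta_i$ over epoch $j$ eventually has norm at most $j/\sqrt{n_j}$. Averaging \eqref{eq:dec} and using \eqref{eq:anchor}, we get
\[
\delta_j^+\le\tfrac14\delta^+_{j-1}+O(j/\sqrt{n_j}).
\]
Since $n_{j+1}/n_j\to1$, both $\delta_j^+$ and $\delta_j$ are $O(j/\sqrt{n_j})$. It follows that $\|R_j\|=O(j^{-2}n_j^{-1/2})$.

\emph{Partial sums.} Define $\eta_i=-W_j^\dagger\binom{\zeta_i}0-\psi(\xi_i)$ for main samples and $\eta_i=-\psi(\xi_i)$ for preparatory samples. The vector $\theta_i-\theta^\star-\psi(\xi_i)-\eta_i$ eventually equals $R_j$ in the first case and $\theta^+_{j-1}-\theta^\star$ in the second. The sum of its norms over epoch $j$ is at most
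\[
n_j\|R_j\|+O(n_j/j^3)\,\delta^+_{j-1}=O(j^{-2}\sqrt{n_j}).
\]
By \eqref{eq:clock} and the summability of $j^{-2}$, the sum over all epochs begun by time $t$ is $o(\sqrt t)$ almost surely.

Let $\mathcal F_i$ contain everything up to the treatment of sample $i$. The role of sample $i$ is $\mathcal F_{i-1}$-measurable, so $\E[\eta_i\mid\mathcal F_{i-1}]=0$. Put $A_t=\sum_{i\le t}\E[\|\eta_i\|^2\mid\mathcal F_{i-1}]$. Its terms tend to zero along main samples, by \eqref{eq:cond} and $W_j\to W^\star$. They equal $\Tr\Sigma^\star$ on the $o(t)$ preparatory samples. Hence $A_t=o(t)$ almost surely.

Stop the sum of the $\eta_i$ just before the predictable process $A_i$ exceeds $\delta t$. Kolmogorov's inequality for martingales then gives
\[
\PP\Big(\max_{n\le t}\Big\|\sum_{i\le n}\eta_i\Big\|>\eps\sqrt t\Big)\le\frac\delta{\eps^2}+\PP(A_t>\delta t).
\]
Letting $t\to\infty$ and then $\delta\to0$ proves \eqref{eq:unif}.\qed

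\subsection{Proof of Lemma \ref{lem:cert}}\label{pf:cert}

Condition on the past just before a clipped probe $\phi$ is tested with size $M$, and let $v=\E\|\phi-g_j(\xi)\|^2$. Then $\hat v$ is an average of $M$ i.i.d.\ variables with mean $v$ and values in $[0,B]$, where $B=4d\tau_j^2$. The multiplicative Chernoff bounds give
\[
\PP(\hat v\le v/2)\le e^{-Mv/(8B)},\qquad \PP(\hat v\ge2v+Bj/M)\le e^{-j}.
\]
If $v\le8Bj/M$, then $v\le U$ by the definition of $U$. Otherwise the first probability is at most $e^{-j}$. The probe makes at most $j$ evaluations, so Hoeffding's inequality gives
\[
\PP(|\hat k-\cost(\phi)|>1/j)\le2e^{-2\sqrt{n_j}/j^4}.
\]
Epoch $j$ tries $O(\sqrt j)$ values of $M$, with $j$ probes each. By the Borel--Cantelli lemma, eventually every tested probe satisfies
\begin{equation}\label{eq:sandwich}
v\le U\le4v+40\,d\,j\,\tau_j^2/M,\qquad |\hat k-\cost(\phi)|\le1/j .
\end{equation}
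This gives the two inequalities in the lemma.

We next show that $U_j\to0$. For large $j$, the stopping rule ensures that
\begin{equation}\label{eq:Mj}
M_j\le2n_j/j^4 .
\end{equation}
If Step 2 stops because $n_jU_j\le M_j$, then $U_j\le2/j^4$. Otherwise $M_j\ge n_j/j^4$, so $j\tau_j^2/M_j\le j^9n_j^{1/(q-1)-1}$, which tends to zero because $q>2$.

Fix $\eps>0$ and let $\phi$ be the probe of Lemma \ref{lem:dict}. Eventually it is tested for every $M$, and it has $\hat k\le k$ by \eqref{eq:sandwich} or because its depth is $0$. Clipping is a contraction and $x_j\to x^\star$, so Lemma \ref{lem:fd} shows that its value of $v$ is at most $\eps+o(1)$. By \eqref{eq:sandwich} and the selection rule, $\limsup_jU_j\le4\eps$. Hence $U_j\to0$.

Finally, average \eqref{eq:update} over $I_i$ and $a$. This gives $\E_j\hat g_i=\E_jg_j(\xi)$ and, eventually,
\[
\E_j\|\hat g_i-g_j(\xi_i)\|^2=\Big(\frac d{\pi_j}-1\Big)\E_j\|\phi_j-g_j(\xi)\|^2
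\le d\max\{U_j,\sqrt{U_j},1/j\}\to0 .
\]
By Lemma \ref{lem:fd}, $g_j\to g^\star$ in $L^2(\cP)$ and $\|\E_jg_j(\xi)-\nabla f(x_j)\|\le C(b_j+\tau_j^{1-q})$. Since $\tau_j^{1-q}\le j^{-2}n_j^{-1/2}$, condition \eqref{eq:cond} follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\emph{Part (a).} The warm start and Step 1 use $O(j\sqrt{n_j})$ samples and evaluations. Step 2 uses $O(jM_j)$ samples and $O(j^2M_j)$ evaluations. By \eqref{eq:Mj}, there are $O(n_j/j^3)$ preparatory samples. Lemmas \ref{lem:reduce} and \ref{lem:cert} now give \eqref{eq:unif}.

The preparatory evaluations up to time $t$ number $O(\sum_{j\le J}n_j/j^2)=o(t)$. For a main sample $i$ in epoch $j$, the number of evaluations is at most $j+2=O(\log^2i)$. Its conditional mean is eventually at most $k+1/j+2\pi_j$, which tends to $k$. The strong law for martingale differences gives $\limsup_tN_t/t\le k$.

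\emph{Part (b).} Suppose a procedure is efficient and $N_t\le(k+o_p(1))t$. We show that $k^\star\le k$. Fix $\delta>0$. Halt the procedure, with output $0$, if it attempts more than $(k+\delta)t$ evaluations. It is still efficient.

Let $T$ be its transcript, consisting of its random bits, the tags and all returned values. Given $T$, the samples $\xi_1,\dots,\xi_t$ are independent. This is true before the first request. Each request $(x,i)$ is a function of the current transcript, and its answer is then a function of $\xi_i$ alone. Conditioning a product measure on a function of one coordinate changes only that factor, so the property persists by induction.

Put $G_t=t^{-1/2}\sum_{i\le t}(g^\star(\xi_i)-\E g^\star)$. By \eqref{eq:eff}, $G_t$ differs by $o_p(1)$ from the first $d$ entries of $-\sqrt t\,W^\star(\hat\theta_t-\theta^\star)$, which are functions of $T$. Let $G'_t$ be a conditionally independent copy of $G_t$ given $T$. Then $G_t-G'_t=o_p(1)$.

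The sequence $\|G_t\|^2$ is uniformly integrable, because it converges in distribution and its mean always equals that of its limit. The same holds for $\|G'_t\|^2$. Therefore $\E\|G_t-G'_t\|^2\to0$, and conditional independence of the samples gives
\begin{equation}\label{eq:dsum}
\frac1t\sum_{i\le t}\E\big\|g^\star(\xi_i)-\E[g^\star(\xi_i)\mid T]\big\|^2
=\E\Tr\Cov(G_t\mid T)=\tfrac12\E\|G_t-G'_t\|^2\to0 .
\end{equation}

We now turn the procedure into a probe. Use $\omega$ to generate a uniform index $I\le t$, the random bits of the procedure, and independent samples $\xi_i\sim\cP$ for $i\ne I$. Place the real sample at position $I$ and run the procedure. Requests at the other positions are answered by computation, since a probe may depend on $F$ and $\cP$. Requests at position $I$ are passed to the oracle. When $I=i$, output $\E[g^\star(\xi_i)\mid T]$.

This probe has finite depth and cost $\E N_t/t\le k+\delta$. Its error is the left-hand side of \eqref{eq:dsum}. Hence $k^\star\le k+\delta$ for every $\delta>0$.\qed

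\subsection{Proof of Proposition \ref{prop:k}}\label{pf:k}

(a) Sufficiency is immediate, and necessity is \eqref{eq:zero}. An injective Borel map between standard Borel spaces has a Borel inverse on its image, by the Lusin--Souslin theorem. For observed samples, $g^\star$ is therefore a Borel function of $Z$.

(b) We use \cite[Theorem 3.1]{BGS} in the following form. If a Borel probability measure on $\R^d$ is carried by a Borel set of zero $\ell$-dimensional Hausdorff measure, then Lebesgue almost every linear map $A:\R^d\to\R^\ell$ is injective on some Borel set of full measure.

For such a map, with rows $A_1,\dots,A_\ell$, we have $g^\star=\Gamma(Ag^\star)$ almost surely for a Borel map $\Gamma$. Given $\eps>0$, choose a bounded continuous $\tilde\Gamma$ with $\E\|\tilde\Gamma(Ag^\star)-g^\star\|^2<\eps$. Evaluate $F$ at $x^\star$ and at $x^\star+bA_1,\dots,x^\star+bA_\ell$, and apply $\tilde\Gamma$ to the $\ell$ difference quotients. These converge to $Ag^\star$ as $b\to0$, so the error is below $\eps$ for small $b$. Hence $k^\star\le\ell+1$.

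The choice $A=I$ gives $k^\star\le d+1$. The image of $\R^s$ under a locally Lipschitz map is $\sigma$-compact and has zero $(s+1)$-dimensional measure, which gives the last assertion.

(c) Let $n=\rank S^\star$. Evaluating $F$ at a basis of the range of $S^\star$ determines $\xi$, so $k^\star\le n$. For the converse, assume $n\ge1$. After $N$ adaptively chosen evaluations, $\xi$ is conditionally Gaussian with covariance $(S^\star)^{1/2}\Pi(S^\star)^{1/2}$. Here $\Pi$ is the orthogonal projection onto a subspace of the range of $S^\star$ of dimension at least $n-N$. If $\sigma$ is the least positive eigenvalue of $S^\star$, every probe therefore satisfies $\err(\phi)\ge\sigma(n-\cost(\phi))$. Hence $k^\star\ge n$.\qed

\section{Proofs of Section \ref{sec:exp}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

(a) Consider the learner that satisfies \eqref{eq:curve}. Eventually, for each $M$ tried in epoch $j$, the error $v$ of its clipped probe has conditional mean at most $C(M^{-\alpha}+\tau_j^2/M)$. By Markov's inequality, $v$ exceeds $j^3$ times this bound with probability at most $j^{-3}$. Only $O(\sqrt j)$ values of $M$ are tried. The conditional Borel--Cantelli lemma and \eqref{eq:sandwich} show that eventually, for every $M$ tried, the selected probe has
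\[
U\le Cj^3(M^{-\alpha}+\tau_j^2/M).
\]
Since $n_j\tau_j^2=j^4n_j^{q/(q-1)}$, the inequality $n_jU\le M$ holds as soon as $M\ge Cj^4n_j^\kappa$. Because $1/2<\kappa<1$, eventually $M_j\le Cj^4n_j^\kappa<n_j/j^4$, and so $n_jU_j\le M_j$.

By Markov's inequality again, the number of audits in epoch $j$ is eventually at most $j^2n_j\pi_j\le j^3n_jU_j\le j^3M_j$. The probes make no evaluations. Epoch $j$ therefore uses $O(j^7n_j^\kappa)$ evaluations. Summing with \eqref{eq:clock} gives $N_t=O(J^8t^\kappa)=O(t^\kappa\log^{16}t)$.

(b) Each entry of $D_bF(x;\cdot)$ is an average of functions $\partial_aF(x';\cdot)$ with $x'\in\cX$, so its $C^\gamma$ norm is bounded uniformly. Lemma \ref{lem:interp} gives \eqref{eq:curve}. If $2\gamma<s$, then $1/(1+\alpha)=s/(s+2\gamma)$. Otherwise choose $\alpha$ so close to $1$ that $1/(1+\alpha)\le q/(2q-2)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

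Fix a smooth function $\chi:\R^s\to[0,1]$ with compact support in $(0,1)^s$ and $\int\chi>0$. For a cube $A$, let $\chi_A$ be its copy translated and dilated to $A$. Write $\hat x_t$ for the first entry of $\hat\theta_t$.

\emph{Part (a).} Choose a positive $\beta$ with $\kappa'<\beta<s/(s+2\gamma)$. For $\ell\ge1$, split the cube $(2^{-\ell},2^{1-\ell})^s$ into a family $\mathcal A_\ell$ of $K_\ell=2^{s\ell^2}$ cubes of side $h_\ell=2^{-\ell-\ell^2}$. For signs $\sigma_A=\pm1$, put
\[
u_\sigma=\rho\sum_{\ell\ge1}2^{-\ell}h_\ell^\gamma\sum_{A\in\mathcal A_\ell}\sigma_A\chi_A .
\]
The $\ell$th term has $C^\gamma$ norm at most $C2^{-\ell}$. Thus $u_\sigma\in C^\gamma$ and $|u_\sigma|\le\rho$. Each sign of level $\ell$ contributes $\pm w_\ell$ to $\int u_\sigma$, where $w_\ell=K_\ell^{-1-\gamma/s+o(1)}$.

Let $t=\lceil K_\ell^{1/\beta}\rceil$ and
\[
E_\ell=\Big\{N_t\le K_\ell/2,\ \ \big|\hat x_t-{\textstyle\int}u_\sigma\big|\le t^{-1/2}\log t\Big\}.
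\]
A procedure with the stated properties has $\PP_\sigma(E_\ell)\to1$ for every $\sigma$. If the signs are independent and uniform, dominated convergence gives $\PP(E_\ell)\to1$.

On the other hand, halt the procedure after $K_\ell/2$ evaluations. Condition on its random bits, the samples, the signs of all other levels, and the signs of the cubes containing evaluated samples. This determines $\hat x_t$. At least $K_\ell/2$ signs of level $\ell$ remain independent and uniform, and their sum takes any given value with probability at most $CK_\ell^{-1/2}$. Hence
\[
\PP(E_\ell)\le\frac C{\sqrt{K_\ell}}\Big(1+\frac{\log t}{w_\ell\sqrt t}\Big)
=CK_\ell^{-1/2}+K_\ell^{1/2+\gamma/s-1/(2\beta)+o(1)}\to0 .
\]
This is a contradiction.

\emph{Part (b).} Suppose such a procedure exists, and put $\beta=q/(2q-2)$. We construct smooth functions $u_\ell$ with $\|u_\ell\|_{L^q}\le\rho(1-2^{-\ell})$ and increasing times $t_\ell$. Start with $u_0=0$ and $t_0=1$.

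Run the procedure on $u_{\ell-1}$. There are a constant $B_\ell\ge\ell$ and a sequence $a_t\to\infty$, with $a_t\le\log t$, such that for all large $t$ the event
\[
E=\Big\{N_t\le t^\beta/a_t,\ \ \big|\hat x_t-{\textstyle\int}u_{\ell-1}\big|\le B_\ell t^{-1/2}\Big\}
\]
has probability at least $0.9$. Split $[0,1]^s$ into $K$ equal cubes, where $10\,t^\beta/a_t\le K\le Ct^\beta/a_t$. On $E$, at most $K/10$ cubes contain an evaluated sample. So there is a cube $A_\ell$ such that, with probability at least $0.8$, $E$ holds and no evaluated sample lies in $A_\ell$. Put
\[
u_\ell=u_{\ell-1}+\rho\,2^{-\ell}K^{1/q}\chi_{A_\ell}.
\]
The added term has $L^q$ norm at most $\rho2^{-\ell}$. Since $\beta(1-1/q)=1/2$, its integral is of order $2^{-\ell}a_t^{1-1/q}t^{-1/2}$. Choose $t=t_\ell>t_{\ell-1}$ so large that this integral is at least $2B_\ell t_\ell^{-1/2}$ and $1/K\le2^{-\ell}/(10\,t_{\ell-1})$.

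Let $u=\lim_\ell u_\ell$, set to $0$ on the null set where the limit is infinite. Then $\|u\|_{L^q}\le\rho$. The probability that one of the first $t_\ell$ samples falls in $\bigcup_{\ell'>\ell}A_{\ell'}$ is at most $0.1$. Run the procedure with horizon $t_\ell$ on $u$ and on $u_{\ell-1}$, using the same samples and random bits. With probability at least $0.7$, the two runs coincide and $E$ holds. All added terms are nonnegative, so in that case
\[
{\textstyle\int}u-\hat x_{t_\ell}\ge B_\ell\,t_\ell^{-1/2}\ge\ell\,t_\ell^{-1/2}.
\]
This holds for every $\ell$, so the procedure is not root-$t$ consistent on $u$.\qed

\subsection{Proof of Theorem \ref{thm:one}}\label{pf:one}

\emph{Part (a).} In Step 1, use different samples for the two values in each difference quotient. Since $F$ is bounded on $\cX\times Q$, each average has variance $O(n_j^{1/4}n_j^{-1/2})$. The root mean squared error of $\check\Psi$ is still $O(n_j^{-1/8})$, so Lemma \ref{lem:reduce} applies unchanged.

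Put $h_j=n_j^{-1/4}/j$ and $M=\lceil n_j/j^4\rceil$. In place of Step 2, for each coordinate $a$ and sign $\sigma$, evaluate $F(x_j+\sigma h_je_a;\cdot)$ once on each of $M$ samples. Let $\hat F_{a,\sigma}$ be the local interpolant of degree $\lceil\gamma\rceil-1$. Since $\gamma>s/4$, Lemma \ref{lem:interp} holds with some $\alpha\in(1/2,1)$. By Markov's inequality and the conditional Borel--Cantelli lemma, each interpolant eventually has mean squared error at most $Cj^2M^{-\alpha}$.

In Step 3, draw $(a,\sigma)$ uniformly and set
\[
\hat g_i=\sum_{a'=1}^d\frac{\hat F_{a',+}(\xi_i)-\hat F_{a',-}(\xi_i)}{2h_j}\,e_{a'}
+\frac{d\sigma}{h_j}\Big(F(x_j+\sigma h_je_a;\xi_i)-\hat F_{a,\sigma}(\xi_i)\Big)e_a .
\]
This uses one evaluation. Given $\xi_i$, the mean of $\hat g_i$ is the central difference of $F(\cdot;\xi_i)$ at $x_j$ with spacing $h_j$. The mean squared deviation from that central difference is eventually at most
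\[
Cj^2M^{-\alpha}h_j^{-2}\le Cj^8n_j^{1/2-\alpha}\to0 .
\]
Since $h_j^2=j^{-2}n_j^{-1/2}$, Lemma \ref{lem:fd} gives \eqref{eq:cond}. Lemma \ref{lem:reduce} gives efficiency.

\emph{Part (b).} Take $c$ and $\cP$ as in \eqref{eq:hard}, and let
\[
F(x;\xi)=\tfrac12\|x\|^2+v(x_1)+u(\xi).
\]
Here $v$ ranges over the closed ball $\mathcal V$ of small radius $\rho\le1/2$ in the Banach space $C_b^3(\R)$, with norm $\max_{p\le3}\|v^{(p)}\|_\infty$. The first entry $x(v)$ of the solution is the root of $x+v'(x)$. It is continuous in $v$ and satisfies $|x(v)|\le\rho$, so the origin is a valid warm start.

We choose $u$ at random. Fix $\beta\in(\gamma,s/4)$ and a smooth function $\chi$ that equals $1$ on $[0,1]^s$ and vanishes outside $[-1,2]^s$. With independent standard normal variables $\zeta_{\ell,n}$, put
\[
u(\xi)=\sum_{\ell\ge1}2^{-\ell\beta}\sum_{n\in\{0,\dots,2^\ell-1\}^s}\zeta_{\ell,n}\,\chi(2^\ell\xi-n).
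\]
Almost surely $\max_n|\zeta_{\ell,n}|=O(\sqrt\ell)$. The $\ell$th term then has $C^\gamma$ norm $O(\sqrt\ell\,2^{\ell(\gamma-\beta)})$, so $u\in C^\gamma$. Let $\PP_v^t$ be the law of the transcript with horizon $t\ge2$, averaged over $u$. We claim that
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP^t_v\,\|\,\PP^t_{\tilde v})\le C\,t^{1+2\beta/s}\,\|v-\tilde v\|_\infty^2 .
\end{equation}

To prove this, let $\Delta_i$ be the distance from $\xi_i$ to the nearest other sample. Let $\ell_i$ be the least level with $3\sqrt s\,2^{-\ell_i}<\Delta_i$, so that $2^{-\ell_i}\ge\Delta_i/(6\sqrt s)$. Some basis function of level $\ell_i$ equals $1$ at $\xi_i$ and vanishes at all other samples. Call its coefficient private to sample $i$.

Condition on the samples, the random bits and all coefficients that are not private. These have the same law under $v$ and $\tilde v$. The single evaluation of sample $i$ returns $v(x_1)$, plus a known term, plus fresh Gaussian noise of variance $2^{-2\ell_i\beta}$. The chain rule for relative entropy bounds the left-hand side of \eqref{eq:KL} by $C\|v-\tilde v\|_\infty^2\sum_i\E\Delta_i^{-2\beta}$. Since $\PP(\Delta_i\le\delta)\le Ct\delta^s$ and $2\beta<s$, we have $\E\Delta_i^{-2\beta}\le Ct^{2\beta/s}$. This proves \eqref{eq:KL}.

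Suppose a procedure is root-$t$ consistent on all these problems. By dominated convergence, $\mathcal V$ is the union over $T\ge2$ of the sets
\[
\mathcal V_T=\Big\{v\in\mathcal V:\ \PP^t_v\big(|\hat x_t-x(v)|\le t^{-1/2}\log t\big)\ge\tfrac34\ \text{ for all }t\ge T\Big\}.
\]
These sets are closed, because $x(v)$ is continuous and, by \eqref{eq:KL}, $\PP^t_v$ is continuous in total variation. By Baire's theorem, some $\mathcal V_T$ contains a closed ball of $C_b^3(\R)$, say with center $v$ and radius $\eps>0$.

For large $t$, put $h=t^{-1/4}\log t$ and
\[
\tilde v(x)=v(x)+\eps h^3\sin\big((x-x(v))/h\big).
\]
Then $\tilde v\in\mathcal V_T$. The function $x+\tilde v'(x)$ has slope at most $3/2$ and equals $\eps h^2$ at $x(v)$. Hence $|x(\tilde v)-x(v)|\ge\frac23\eps h^2>2t^{-1/2}\log t$.

The events that define $\mathcal V_T$ for $v$ and for $\tilde v$ are therefore disjoint, so $\PP_v^t$ and $\PP^t_{\tilde v}$ are at total variation distance at least $1/2$. But \eqref{eq:KL} bounds their divergence by $Ct^{2\beta/s-1/2}\log^6t$, which tends to zero. This contradicts Pinsker's inequality.\qed

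\section{Proof of Theorem \ref{thm:inf}}\label{pf:inf}

The functional limit follows from \eqref{eq:unif} and Donsker's theorem for the i.i.d.\ vectors $\psi(\xi_i)$.

By Lemmas \ref{lem:cert} and \ref{lem:fd}, $\E_j\|\phi^{(i)}-g^\star(\xi_i)\|^2\to0$. The first and second conditional moments of $\phi^{(i)}$ therefore converge to those of $g^\star$. The entries of $\phi^{(i)}$ are bounded by $\tau_j$, so the corresponding empirical moments over epoch $j$ have conditional variance $O(\tau_j^2/n_j)$. This bound is summable in $j$ because $q>2$. Chebyshev's inequality and the conditional Borel--Cantelli lemma give $\hat S_j\to S^\star$. Since $W_j\to W^\star$, we get $\hat\Sigma_t\to\Sigma^\star$ almost surely. The normal limit follows from Slutsky's theorem.

For the last statement, put $Y_t(u)=t^{-1/2}\sum_{i\le ut}w^\top(\theta_i-\theta^\star)$. The numerator is $Y_t(1)$, and
\[
w^\top V_tw=\frac1t\sum_{i\le t}\Big(Y_t(i/t)-\frac it\,Y_t(1)\Big)^2
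=\int_0^1\big(Y_t(u)-uY_t(1)\big)^2du+O\Big(\frac{\sup_uY_t(u)^2}t\Big).
\]
The process $Y_t$ converges weakly to $(w^\top\Sigma^\star w)^{1/2}B_1$, and the limiting integral is positive almost surely. The continuous mapping theorem gives the stated limit, as in \cite{LLSS,YN}.\qed

\end{document}
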